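# Runtime Control of Sub-optimal Schedulers: The Exact Linear-Stability Region for Markov Channels and Lipschitz Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sub-optimal max-weight algorithm finds better schedules when it runs longer, but its channel information ages in the meantime. Lotfinezhad, Liang and Sousa showed that their Dynamic Control Policy (DCP) for choosing the runtime, once tuned to the load, supports the interior of a fraction $\theta_\infty$ of the capacity region. We ask what the best runtime policy can support. For finite ergodic Markov channels, and algorithms whose output law is Lipschitz in the direction of the backlog, we determine exactly the arrival rates at which some runtime policy is stable with a mean draining time linear in the initial backlog. One policy attains all of these rates and bounds every moment of the backlog. It needs no tuning and no knowledge of the statistics or of the algorithm. Under only the hypotheses used for DCP, the same policy supports the whole interior of the $\theta_\infty$-scaled region. Two examples show that the gain over $\theta_\infty$ can be an arbitrarily large factor. The results concern throughput, and the constants in our backlog bounds are very large.

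## I. Introduction

Max-weight scheduling stabilizes a wireless network at every rate interior to its capacity region $\Gamma$ [2]. The optimization it requires is often intractable, so a scheduler has to rely on an approximation algorithm. If the algorithm takes several timeslots, its output is computed for a channel state that may no longer hold. The runtime then becomes a control variable.

Lotfinezhad, Liang and Sousa [1] formulated this problem. Their policy, DCP, searches for the runtime with the largest average backlog-rate product. Their main theorem says that each rate interior to a scaled region $\theta_\infty\Gamma$ is stabilized by some choice of three parameters, and that in some networks DCP supports no larger multiple of $\Gamma$. The theorem does not say whether another way of choosing runtimes can do better.

We propose a Steering Control Policy (SCP), which has no parameters to tune, and improve the theorem in three ways.

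1. Under the hypotheses of [1], SCP stabilizes every rate interior to $\theta_\infty\Gamma$, with all backlog moments bounded.
2. Suppose that the channel is an ergodic Markov chain, the algorithm is Lipschitz, and each output is used during the following frame. We identify the exact set of rates at which some runtime policy is stable with linear draining time. The converse covers all causal runtime policies, including those that know the statistics. SCP attains the entire set.
3. There are networks in which $\theta_\infty$ is arbitrarily small while SCP supports almost all, or all, of the interior of $\Gamma$.

The main difficulty is that the backlog is an input of the algorithm, so the available service rates depend on the backlog itself. It can therefore pay to let the queues grow in order to reach a direction in which the algorithm performs well. A quadratic drift argument cannot detect this. We treat the backlog as a state to be steered.

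Section II discusses related work, and Sections III and IV describe the model and the policy. Section V states the theorem, Section VI gives the examples, and Section VII concludes. The remaining proofs are in the appendices.

## II. Related Work

Chen and Lau [3] bound the delay of a particular iterative max-weight algorithm whose iterations are as slow as the channel. Max-weight learning [4] and its bandit versions [5], [6] handle unknown service statistics, in models where the service law of an action does not depend on the backlog. Reinforcement learning has been applied to queue-dependent behavior on a truncated state space [7], and to mixtures of given schedulers [8]. These works do not determine the region attainable by runtime control.

We borrow several ideas. Celik, Le and Modiano [9] describe a stability region by state-action frequencies. Their model has one polytope of rates, whereas ours has one for each backlog direction. The link between stability and fluid models is classical [10], [11]. Maglaras [12] and Bäuerle [13] track fluid trajectories in networks with known parameters. Our tracking step is the extremal shift of Krasovskii and Subbotin [14]. Searching a countable list of controllers goes back to Mårtensson [15] and to Fu and Barmish [16]; see [17] for a recent finite-list version.

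The closest work remains [1], from which we take the model and the idea of scoring runtimes on live traffic. We know of no later improvement of its main theorem.

## III. Network Model

### A. Queueing

There are $N$ one-hop links. The channel state $s(t)$ and the schedule $I(t)$ take values in finite sets $\mathcal S$ and $\mathcal I$, and they determine the rate vector $D(t)=D(s(t),I(t))\in\mathbb R_+^N$. The backlog obeys
$$X(t+1)=X(t)+A(t)-D(t)+U(t),\qquad U_i(t)=(D_i(t)-X_i(t))^+ .$$
The arrivals $A(t)\in\mathbb R_+^N$ are bounded and i.i.d. with mean $a$. The arrivals, the channel, and the internal randomness of the scheduler are independent.

Norms are Euclidean. We write $\hat x=x/\|x\|$, and $\Sigma$ for the set of unit vectors in $\mathbb R_+^N$. Fix $b\ge1$ with $b\ge\sup\|A\|+\max\|D\|$. Then $\|X(t+1)-X(t)\|\le b$.

The history $\mathcal H_t$ contains all backlogs, channel states, schedules and decisions up to and including time $t$.

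### B. Channel State Process

The channel is ergodic with stationary law $\pi$. Parts (b) and (c) of the theorem need more.

**Assumption 1.** The channel is an irreducible aperiodic Markov chain, with transition matrix $P$.

### C. Capacity Region

The capacity region is $\Gamma=\sum_s\pi(s)\operatorname{conv}\{D(s,I):I\in\mathcal I\}$. For $x\in\Sigma$ let $\chi(x)=\max_{d\in\Gamma}x\cdot d$. We suppose that every link can be served, so that $\chi>0$.

## IV. Steering Control Policy

### A. Sub-optimal Algorithms and Runtime Policies

The permitted runtimes form a finite set $\mathcal N$ of positive integers, with maximum $\bar n$. Given a backlog $x$, a channel state $s$ and $n$ slots, the algorithm returns a random schedule with law $\mu^n_{x,s}$. As in [1], we assume throughout that for $x\ne0$ this law is a continuous function of $\hat x$. Put
$$\Delta(x,x')=\max_{n,s}\|\mu^n_{x,s}-\mu^n_{x',s}\|_1 .$$
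Part (c) of the theorem also uses the following condition.

**Assumption 2.** There is $\kappa_0$ such that $\Delta(x,x')\le\kappa_0\|x-x'\|$ for all $x,x'\in\Sigma$.

Following [1], we call the algorithm *natural* if, for all $x$ and $s$, the mean of $x\cdot D(s,I)$ under $\mu^n_{x,s}$ is nondecreasing in $n$.

Time is divided into frames. At the start $t$ of a frame, the controller picks its length $n\in\mathcal N$. During the frame, the previous output is used as the schedule while the algorithm works on $(X(t),s(t))$. The new output becomes $I(t+n)$. This is the first scheduling method of [1], the one that applies to every algorithm.

A *runtime policy* is any causal, possibly randomized, way of picking the frame lengths. It may depend on $a$, on the channel law and on $\mu$. DCP is a runtime policy. It holds the runtime fixed over intervals of between $N_c$ and $L_1N_c$ slots, and adopts a candidate whose score is better by a margin $\alpha$.

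### B. Steering Control Policy and Scheduling

SCP has three layers. Ties are broken in a fixed order.

**Rounds.** A *rule* is a map $\rho:\mathcal S\times\mathcal I\to\mathcal N$. It selects the runtime $\rho(s(t),I(t))$ at a frame start $t$.

A round is specified by positive integers $L,\ell$ and a vector $p\in\mathbb R^N$, and consists of $L$ blocks. A block follows one rule until the first frame boundary at least $\ell$ slots after the block began. Its *score* is the average of $p\cdot D(t)$ over its first $\ell$ slots.

When the round begins, every rule has mark $+\infty$. Each block uses a rule with the highest mark, and that mark is then replaced by the block's score. A round lasts between $L\ell$ and $\bar nL\ell$ slots.

**Episodes.** A *plan* is a triple $(L,\ell,\mathcal W)$, where $\mathcal W$ is a finite nonempty set of continuous polygonal paths $w:[0,\infty)\to\mathbb R^N$. Each path has finitely many breakpoints, has rational data, and is eventually constant.

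There are countably many plans. Fix a list in which each occurs infinitely often and the $j$th has $L\ell\le j$. This can be arranged by padding with a plan that has $L=\ell=1$.

An episode of *level* $j$ uses the $j$th plan. Suppose it starts at $t_0$, and let $r=\|X(t_0)\|$. It selects the path $w\in\mathcal W$ for which $w(0)$ is nearest to $X(t_0)/r$. It then performs rounds, and the round starting at $t$ uses
$$p=X(t)/r-w\big((t-t_0)/r\big).\tag{1}$$
At the end of a round, the episode *succeeds* if $\|X\|\le r/2$. Otherwise it *fails* if at least $jr$ slots have elapsed. In either case it ends.

**Sweeps.** SCP performs sweeps one after another, starting at time 0. Let $R$ be the norm of the backlog when a sweep starts.

If $R<2$, the sweep is one frame of length $\bar n$. Otherwise it performs episodes, beginning at level 1. It keeps the level after a success and raises it by one after a failure. The sweep stops as soon as a round ends with $\|X\|\le R/2$, and this check takes priority over the others. It also stops if level $J(R)=\lceil\sqrt{\ln R}\,\rceil$ fails.

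*Basic SCP* is the version that uses only constant rules and plans with $\mathcal W=\{0\}$. Like DCP, it compares runtimes by their backlog-rate products.

## V. Performance Analysis

### A. Definitions

For a bounded set $\mathcal C$, let $\sigma_t=\inf\{i\ge0:X(t+i)\in\mathcal C\}$. As in [1], the network is *stable* if there are a bounded $\mathcal C$ and a finite function $F$ such that $E[\sigma_t\mid\mathcal H_t]\le F(X(t))$ for all $t$ and all initial conditions.

It is *linearly stable* if, in addition, there is $c$ such that $E[\sigma_0]\le c\|X(0)\|$ for all initial conditions.

### B. Auxiliary Functions and Their Properties

*1) Constant runtimes.* Let $d_n(x)$ be the steady-state mean rate vector when the runtime is always $n$ and the backlog input is frozen at $x\neq0$. The quantities used in [1] are
$$\phi(x,n)=\hat x\cdot d_n(x),\qquad \tilde\phi(x)=\max_n\phi(x,n),\qquad \theta_\infty=\min_{x\in\Sigma}\frac{\tilde\phi(x)}{\chi(x)} .$$
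The function $\phi$ is continuous in $\hat x$. For general channels we need only the following one-sided form of [1, Property 2].

**Property 1.** For every $\epsilon>0$ and every sufficiently large common multiple $\ell$ of the runtimes, there is $M$ for which the following holds. If a frame starts at $t$ with $\|X(t)\|\ge M$, and runtime $n$ is used for $\ell$ slots, then, whatever the past, with probability at least $1-\epsilon$,
$$\frac1{\ell\|X(t)\|}\sum_{i=0}^{\ell-1}X(t+i)\cdot D(t+i)\ge\phi(X(t),n)-\epsilon .$$

*2) Arbitrary runtimes.* Under Assumption 1, define for $\xi=(s,I)$ and $\xi'=(s',I')$
$$\bar D_n(\xi)=\sum_{i=0}^{n-1}\sum_{s''}P^i(s,s'')D(s'',I),\qquad Q^n_x(\xi,\xi')=P^n(s,s')\,\mu^n_{x,s}(I').$$
Call a nonnegative array $q(\xi,n)$ *balanced at $x$* if
$$\sum_nq(\xi',n)=\sum_{\xi,n}q(\xi,n)Q_x^n(\xi,\xi')\quad\text{for all }\xi',\qquad \sum_{\xi,n}n\,q(\xi,n)=1 .$$
The *service polytope* at $x$ and its support function are
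$$\mathcal D(x)=\Big\{\sum_{\xi,n}q(\xi,n)\bar D_n(\xi):q\text{ balanced at }x\Big\},\qquad h(x,p)=\max_{d\in\mathcal D(x)}p\cdot d .$$
Thus $h(x,p)$ is the value of a finite linear program, and it is $b$-Lipschitz in $p$.

Any stationary law of $\xi$ at frame starts under a fixed rule gives a balanced array after normalization. In particular, $d_n(x)\in\mathcal D(x)$.

*3) Regions.* Within $\mathbb R_+^N$, define
$$\begin{aligned}
\Lambda_0&=\{a: x\cdot a<\tilde\phi(x)\text{ for all }x\in\Sigma\},\\
\Lambda_1&=\{a: x\cdot a<h(x,x)\text{ for all }x\in\Sigma\},\\
\Lambda_2&=\{a: p\cdot a\le\textstyle\max_{x\in\Sigma}h(x,p)\text{ for all }p\in\Sigma\}.
\end{aligned}$$
A *draining path* of duration $T'$ is a Lipschitz map $y:[0,T']\to\mathbb R_+^N$ that first vanishes at $T'$ and, at almost every time, satisfies
$$\dot y=a-d+u\quad\text{for some }d\in\mathcal D(y)\text{ and }u\ge0\text{ with }u\cdot y=0.\tag{2}$$
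Let $\Lambda^*$ be the set of $a$ for which there is $T<\infty$ such that every $x\in\Sigma$ is the starting point of a draining path of duration at most $T$.

### C. Main Theorem on Stability of SCP

**Theorem 1.** Consider the model of Sections III and IV-A.

**(a)** If Property 1 holds, the network is linearly stable under SCP, and under basic SCP, for every $a\in\Lambda_0$. The region $\Lambda_0$ contains the interior of $\theta_\infty\Gamma$.

**(b)** Under Assumption 1, the network is linearly stable under SCP for every $a\in\Lambda_1$, and $\Lambda_0\subseteq\Lambda_1$. If $a\notin\Lambda_2$, it is stable under no runtime policy.

**(c)** Under Assumptions 1 and 2, the following are equivalent:

1. the network is linearly stable under some runtime policy;
2. $a\in\Lambda^*$;
3. the network is linearly stable under SCP.

Wherever (a)–(c) assert stability under SCP or basic SCP, we also have $\sup_tE\|X(t)\|^k<\infty$ for every $k\geq1$.

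**(d)** For every $\epsilon\in(0,1)$ there are two networks with natural algorithms that satisfy Assumptions 1 and 2, have $\theta_\infty\le\epsilon$, and behave as follows.

- In the first, $\Lambda_1\supseteq(1-\epsilon)\Gamma$. At some rate in $\epsilon\Gamma$, DCP is unstable for all $\alpha$ and $L_1$ and all sufficiently large $N_c$.
- In the second, the channel is constant and $\Lambda^*$ contains the interior of $\Gamma$. Some rate in $\epsilon\Gamma$ lies outside $\Lambda_1$, and at that rate a policy that always uses a runtime maximizing $\phi(X(t),\cdot)$ is unstable.

*Proof.* See Appendix A.

### D. Discussion

*1) Where the gain comes from.* Under Assumptions 1 and 2,
$$\operatorname{int}(\theta_\infty\Gamma)\subseteq\Lambda_0\subseteq\Lambda_1\subseteq\Lambda^*\subseteq\Lambda_2 .$$
The first inclusion merely keeps the drift condition of [1] direction by direction. The substance of part (a) is the absence of tuning and the moment bounds. The second inclusion comes from letting the runtime react to the channel state and the current schedule. The third comes from steering. By part (d), the second and third steps can each enlarge the supported multiple of $\Gamma$ by an arbitrary factor.

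*2) Scope of the converse.* Part (c) concerns linear stability. We do not exclude slower recurrence at rates in $\Lambda_2\setminus\Lambda^*$.

Suppose, however, that $h(x,p)\le h(p,p)$ for all $x,p\in\Sigma$, which means that the algorithm serves a weight vector best when given that vector. Then $\Lambda_1$ and $\Lambda_2$ are the strict and weak versions of the same inequalities. Apart from cases of equality, part (b) then gives the exact region for the stability notion of [1], without Assumption 2. This always applies when $N=1$.

*3) Delay and implementation.* There are exponentially many rules, and a useful plan may occur very late in the list. SCP therefore shows what is attainable, and we make no claim of practical delay. Basic SCP keeps only one mark per runtime. Its analysis uses only Property 1 and the continuity of $\phi$ in $\hat x$, so it also covers the other scheduling methods of [1] whenever these hold.

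## VI. Case Studies

### A. A Link with Varying Coherence Time

Fix an integer $m\ge6$. There is one link, with channel state $(k,z)\in\{1,\dots,m\}^2$. One may think of $k$ as a mobility regime and of $z$ as the correct beam. The schedules are $0,1,\dots,m$, and the rate is $1$ if $I=z$ and $0$ otherwise. Hence $\Gamma=[0,1]$.

Let $n_k=m^{2k}$ and $\mathcal N=\{n_1,\dots,n_m\}$. In each slot, with probability $1/(mn_m)$, both coordinates are drawn afresh uniformly (a *reset*). Otherwise, with probability $1/(mn_k)$, only $z$ is drawn afresh. Call either event a *redraw*. The transition matrix is positive and symmetric, so $\pi$ is uniform.

On input $(k,z)$, the algorithm returns $z$ if $n\ge n_k$, and $0$ otherwise. It is natural and ignores the backlog.

*Constant runtimes.* Suppose the runtime is $n_j$. Inputs with $k>j$ yield no service, and $k=j$ has probability $1/m$. If $k<j$, the output is at least $m^2n_k$ slots old when it is used. The probability of no redraw in that time is at most $e^{-m}\le1/m$, and after a redraw the output is correct with probability $1/m$. Thus $\theta_\infty\le3/m$.

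*DCP.* By geometric mixing, an interval of length $\lambda$ with one runtime offers conditional mean service at most $3\lambda/m+C_m$, where $C_m$ depends only on $m$. Take $a=5/m$ and $N_c\ge mC_m$. Sampled at the ends of DCP's intervals, the backlog has bounded increments and drift at least $N_c/m$. By Azuma's inequality, from a large enough initial backlog it avoids any given bounded set forever with positive probability. So DCP is unstable.

*The rule $n=n_k$.* A frame is served throughout unless a redraw follows one of its slots or one of its predecessor's slots. Charge each frame that has a redraw its own length plus that of its successor. For a frame starting in regime $k$, this charge is at most $2n_m$ if there is a reset, and $2n_k$ otherwise. The mean charge is therefore at most
$$2n_m\frac{n_k}{mn_m}+2n_k\frac{n_k}{mn_k}=\frac{4n_k}m .$$
In steady state, at most a fraction $4/m$ of the slots is unserved. Hence $h(1,1)\ge1-4/m$, and $\Lambda_1\supseteq[0,1-4/m)$.

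### B. An Algorithm That Performs Poorly Near Ties

Take two links, a constant channel, $\mathcal I=\{0,e_1,e_2\}$ and $D=I$. Then $\Gamma=\{a\ge0:a_1+a_2\le1\}$. Let $\mathcal N=\{1,2,3,4\}$, $0<\delta<1/6$, $\omega=\delta/8$ and $z=(x_1-x_2)/(x_1+x_2)$.

The coordinates of $d_n(x)$ are the probabilities of returning $e_1$ and $e_2$, so they specify the algorithm. Set $d_1=0$. For $|z|\le\omega/2$, set
$$d_2=\tfrac\delta4e_1,\qquad d_3=\tfrac\delta2e_2,\qquad d_4=\delta\big(\tfrac12+\tfrac z\omega,\ \tfrac12-\tfrac z\omega\big).$$
For $|z|\ge\omega$, runtimes 2 and 3 serve the shorter queue and runtime 4 serves the longer one. In between, interpolate linearly in $z$.

Assumption 2 holds. Since $x_1/x_2\in[1/2,2]$ when $|z|\le\omega$, the product $x\cdot d_n(x)$ is nondecreasing in $n$ everywhere. So the algorithm is natural, and runtime 4 always maximizes $\phi$.

At $x_1=x_2$ we have $\tilde\phi/\chi=\delta$, so $\theta_\infty\le\delta$. At this direction each output is nonzero with probability at most $\delta$, so the coordinates of any $d\in\mathcal D(x)$ sum to at most $4\delta$. Thus the rate $(3\delta,3\delta)\in6\delta\,\Gamma$ is not in $\Lambda_1$.

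*Runtime 4 is unstable at this rate.* Let $S_k$ and $Z_k$ be the sum and the difference of the queues at the $k$th frame start, with $Z_0=0$. While $|Z_i|\le\omega S_i/2$ and $S_i$ is large for all $i<k$, no service is wasted and
$$S_k=S_0+20\delta k+M_k+O(1),\qquad Z_k=M'_k-\frac{8\delta}\omega\sum_{i<k}\frac{Z_i}{S_i}+O(1).$$
Here $M$ and $M'$ are martingales with bounded increments, and the $O(1)$ terms account for the one-frame delay. Summing from the last time that $Z$ was zero or had the opposite sign gives $|Z_k|\le2\max_{i\le k}|M'_i|+O(1)$.

For any $\eta>0$ and large $S_0$, Azuma's inequality gives $|M_k|+|M_k'|\le\eta(S_0+k)$ for all $k$ with probability at least $1/2$. Take $\eta$ small. On this event, induction shows that $|Z_k|\le\omega S_k/2$ and $S_k\ge S_0/2+\delta k$ for all $k$.

*Every $a$ with $a_1+a_2<1$ is in $\Lambda^*$.* For each $x$ and each $i$, some $d_n(x)$ equals $ce_i$ with $c\ge\delta/4$. Since $d_1=0$, convexity gives $\frac\delta4e_i\in\mathcal D(x)$. Also, $\mathcal D(x)$ contains the segment $[e_1,e_2]$ when $|z|\ge\omega$. These two facts are symmetric in the links, so we may assume $a_1\ge a_2$.

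Start from $x\in\Sigma$. If $|z|<\omega$, first use $d=\frac\delta4e_2$. Both quantities $y_1-y_2\pm\omega(y_1+y_2)$ then increase at rate at least $\delta/8$, so the path reaches $z=\omega$ within time $2(x_1+x_2)$. Once $|z|\ge\omega$, use
$$d=a+(1-a_1-a_2)\,\frac y{y_1+y_2}\in[e_1,e_2].$$
The path now moves straight to the origin and arrives within a further time $3(x_1+x_2)/(1-a_1-a_2)$.

## VII. Conclusion

Maximizing the backlog-rate product is not the best way to choose the runtime of a sub-optimal scheduler, and it can lose an arbitrary factor in throughput. For ergodic Markov channels and Lipschitz algorithms, the rates that runtime control can support with linear draining time are exactly those in $\Lambda^*$, and one untuned policy supports them all. Attaining this region with moderate delay remains open, as does an exact description without the Markov or Lipschitz assumption.

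## Appendix A. Proof of Theorem 1

Call a level *reliable* if there are $c>0$ and $r_0$ such that, whatever the history, an episode of that level started at norm $r\ge r_0$ fails with probability at most $e^{-cr}$. Lemma 4 supplies reliable levels. Lemma 5 shows that one reliable level gives linear stability and bounded moments.

**Proof of part (a).** Stability and the moment bounds follow from Lemmas 4(i) and 5.

If $a$ is interior to $\theta_\infty\Gamma$ and $x\in\Sigma$, then $a+\epsilon x\in\theta_\infty\Gamma$ for some $\epsilon>0$. Hence $x\cdot a+\epsilon\le\theta_\infty\chi(x)\le\tilde\phi(x)$, and so $a\in\Lambda_0$. ∎

**Proof of part (b).** Stability and the moment bounds follow from Lemmas 4(ii) and 5. The inclusion holds because $d_n(x)\in\mathcal D(x)$.

Now suppose that $p\cdot a>\max_xh(x,p)$ for some $p\in\Sigma$. Fix a policy and a bounded set $\mathcal C$. Since $p\cdot U\ge0$, Lemma 2 lets us choose $\ell$, and then $M$, so that
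$$E[p\cdot(X(t+\ell)-X(t))\mid\mathcal H_t]\ge0\quad\text{whenever }\|X(t)\|>M .$$
Enlarge $M$ so that $\mathcal C$ lies in the ball of radius $M-b\ell$. Start from $X(0)=2Mp$, and let $\nu$ be the first $k$ with $\|X(k\ell)\|\le M$. Then $\nu\le\sigma_0/\ell+1$.

If $E\sigma_0$ were finite, optional stopping for a submartingale with bounded increments would give $2M\le E[p\cdot X(\nu\ell)]\le M$. So $E\sigma_0=\infty$. ∎

**Proof of part (c).** Lemmas 4(iii) and 5 show that 2 implies 3, together with the moment bounds. Clearly 3 implies 1. It remains to show that 1 implies 2.

Suppose a policy has $E\sigma_0\le c\|X(0)\|$. Put $T=2c$, fix $x\in\Sigma$, and start from $X(0)=rx$. Then $\sigma_0\le Tr$ with probability at least $1/2$.

Let $\ell=\lceil\sqrt r\rceil$. Call $k\in\{0,\dots,\lfloor Tr/\ell\rfloor\}$ *high* if $\|X(k\ell)\|\ge r^{3/4}$, and define
$$V_r(p)=\frac1r\sum_{k\text{ high}}\Big(\sum_{i=0}^{\ell-1}p\cdot D(k\ell+i)-\ell\,h(X(k\ell),p)\Big)^+ .$$
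In a high window the direction of the backlog can move by only $O(r^{-1/4})$. By Lemma 2 and the uniform continuity of $\mu$ on $\Sigma$, we have $EV_r(p)\to0$ for each $p$. By Kolmogorov's inequality,
$$V'_r=\frac1r\max_{t\le Tr+1}\Big\|\sum_{i<t}(A(i)-a)\Big\|\to0\quad\text{in probability.}$$
Enumerate $\mathbb Q^N$ as $p_1,p_2,\dots$. For each $m$ we can therefore choose $r_m\ge m$, and a sample path from $r_mx$, on which
$$\sigma_0\le Tr_m,\qquad V'_{r_m}\le1/m,\qquad V_{r_m}(p_i)\le1/m\quad(i\le m).$$

On these paths, divide time, the backlog and the cumulative sums of $D$ and $U$ by $r_m$, and interpolate linearly. The resulting functions are $b$-Lipschitz. Along a subsequence they converge uniformly on $[0,T]$ to limits $y$, $Y^D$ and $Y^U$ with
$$y(\tau)=x+a\tau-Y^D(\tau)+Y^U(\tau)\ge0 .$$
Since $\mathcal C$ is bounded, $y$ has a first zero $T'\le T$. The function $Y^U_i$ is nondecreasing. It is locally constant where $y_i>0$, because $U_i(t)>0$ requires $X_i(t)<b$. So $u=\dot Y^U$ satisfies the conditions in (2).

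Let $0\le\tau<\tau'<T'$. For large $m$, all windows that meet $[\tau r_m,\tau'r_m]$ are high. By Lemma 1, $h(\cdot,p)$ is continuous away from the origin. Passing to the limit gives
$$p\cdot\big(Y^D(\tau')-Y^D(\tau)\big)\le\int_\tau^{\tau'}h(y(\zeta),p)\,d\zeta\qquad(p\in\mathbb Q^N).$$
Thus, at almost every time, $p\cdot\dot Y^D\le h(y,p)$ for all rational $p$, and hence for all $p$. As $\mathcal D(y)$ is closed and convex, $\dot Y^D\in\mathcal D(y)$. So $y$ is a draining path from $x$ of duration at most $T$. ∎

**Proof of part (d).** Use the network of Section VI-A with $5/m\le\epsilon$, and that of Section VI-B with $\delta=\epsilon/6$. ∎

## Appendix B. Lemmas

**Lemma 1.** Under Assumption 1 there is a constant $B$ with the following property. For all $x\ne0$ and $p\in\mathbb R^N$, some function $v$ on $\mathcal S\times\mathcal I$ satisfies $|v|\le B\|p\|$ and
$$v(\xi)=\max_n\big\{p\cdot\bar D_n(\xi)-n\,h(x,p)+Q_x^nv(\xi)\big\}.\tag{3}$$
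Moreover, for all $x'\neq0$,
$$|h(x,p)-h(x',p)|\le B\|p\|\,\Delta(x,x').\tag{4}$$

We write $\rho_{x,p}$ for a rule that attains the maximum in (3).

*Proof.* We use the standard vanishing-discount method [18], with a bound that is uniform in $x$. Put $f_n=p\cdot\bar D_n-nh(x,p)$ and $c=2b\bar n\|p\|$, so that $|f_n(\xi)-f_n(\xi')|\le c$.

Run two copies of the channel from $s$ and $s'$, independently until they meet and together afterwards. Their mean meeting time $m(s,s')$ is finite. If $s\ne s'$, their states after $n\ge1$ steps satisfy $E\,m(s_n,s'_n)\le m(s,s')-1$.

For $\beta\in(0,1)$, let $V_0=0$ and $V_{k+1}=\max_n\{f_n+\beta Q^n_xV_k\}$. We claim that
$$V_k(s,I)-V_k(s',I')\le c\,(1+m(s,s')).$$
For the inductive step, use at both states a runtime that is optimal at $(s,I)$. If $s=s'$, the difference is at most $c$, because $Q_x^n$ does not depend on $I$. If $s\neq s'$, it is at most $c+c\,E[1+m(s_n,s_n')]\le c+c\,m(s,s')$. This proves the claim.

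Let $V^\beta=\lim_kV_k$ and fix a state $\xi_0$. Both $V^\beta-V^\beta(\xi_0)$ and $(1-\beta)V^\beta(\xi_0)$ are bounded in $\beta$. Along some sequence $\beta\to1$ they converge to $v$ and $\gamma$, where
$$\gamma+v=\max_n\{f_n+Q_x^nv\},\qquad |v|\le B\|p\|,\qquad B=2b\bar n(1+\max m).$$

Every $q$ balanced at $x$ satisfies $\sum q\,(Q_x^nv-v)=0$. Summing the inequalities $\gamma+v\ge f_n+Q^n_xv$ against a $q$ that attains $h(x,p)$ gives $\gamma\ge0$. Summing against a $q$ that comes from a maximizing rule, for which they are equalities, gives $\gamma\le0$. This proves (3).

Finally, sum the inequalities in (3) against a $q'$ that is balanced at $x'$ and attains $h(x',p)$. Since $\sum q'\le1$,
$$h(x',p)-h(x,p)\le\sum q'\,(Q^n_{x'}-Q^n_x)v\le B\|p\|\Delta(x,x').$$
Exchanging $x$ and $x'$ gives (4). ∎

**Lemma 2.** Under Assumption 1 there is a constant $C_0$ with the following property. Let $t$ be a finite stopping time, and let $x\ne0$ and $p$ be determined by $\mathcal H_t$. Suppose that every $x'\in\mathbb R_+^N$ within distance $b\ell$ of $X(t)$ is nonzero and has $\Delta(x,x')\le\eta$. Put
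$$W=\sum_{i=0}^{\ell-1}p\cdot D(t+i)-\ell\,h(x,p).$$
Then, under every runtime policy,
$$E[W^+\mid\mathcal H_t]\le C_0\|p\|(\eta\ell+\sqrt\ell).$$
If all frames starting in $[t,t+\ell)$ follow $\rho_{x,p}$, the same bound holds for $E[\,|W|\mid\mathcal H_t]$.

*Proof.* Let $t_0<t_1<\cdots$ be the frame starts from $t$ on, and let $\xi_k=(s(t_k),I(t_k))$. With $v$ from Lemma 1, set
$$Y_k=\mathbf 1_{\{t_k<t+\ell\}}\Big[\sum_{t_k\le i<t_{k+1}}\big(p\cdot D(i)-h(x,p)\big)+v(\xi_{k+1})-v(\xi_k)\Big].$$
Each $|Y_k|$ is $O(\|p\|)$. The $v$ terms telescope, and at most $2\bar n$ slots are omitted or added. Hence $W=\sum_{k<\ell}Y_k+O(\|p\|)$.

Given $\mathcal H_{t_k}$, the state $\xi_{k+1}$ has law $Q^n_{X(t_k)}(\xi_k,\cdot)$, where $n$ is the chosen runtime. By (3), $E[Y_k\mid\mathcal H_{t_k}]\le B\|p\|\eta$. Under $\rho_{x,p}$, this mean is also at least $-B\|p\|\eta$. The centered sum is a martingale with $L^2$ norm $O(\|p\|\sqrt\ell)$, and both claims follow. ∎

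**Lemma 3.** Consider either of two settings:

- Property 1 holds, $p$ is a positive multiple of the backlog at the start of the round, and $g(x,p)=\|p\|\tilde\phi(x)$;
- Assumption 1 holds, $p$ is arbitrary, and $g=h$.

For every $\epsilon\in(0,1)$ there are $L$, $\ell$ and $M$ for which the following holds. If a round with these $L,\ell$ starts at $t$ with $\|X(t)\|\ge M$, and $\lambda$ denotes its length, then with conditional probability at least $1-\epsilon$,
$$\sum_{i=t}^{t+\lambda-1}p\cdot(A(i)-D(i))\le\lambda\big(p\cdot a-g(X(t),p)+\epsilon\|p\|\big).\tag{5}$$
In the first setting this also holds for basic SCP.

*Proof.* The case $p=0$ is trivial, so by scaling take $\|p\|=1$. Write $g=g(X(t),p)$, let $K$ be the number of rules, and fix $L\ge8bK/\epsilon$.

In the first setting, let $\rho^*$ be a constant rule that attains $\tilde\phi(X(t))$. In the second, let $\rho^*=\rho_{X(t),p}$. We can take $\ell$ large, and then $M$ large, so that any block using $\rho^*$ scores below $g-\epsilon/4$ with conditional probability at most $\epsilon/(2L)$. To see this, note that the backlog moves by at most $b\bar nL\ell$ in the round, which is negligible relative to $\|X(t)\|$ as $M\to\infty$. Then use Property 1 and the uniform continuity of $\phi$ in the first setting, and Lemma 2 with Markov's inequality in the second.

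So, with probability at least $1-\epsilon/2$, the mark of $\rho^*$ never falls below $g-\epsilon/4$. On this event, a rule that scores less than $g-\epsilon/4$ is never used again in the round. There are therefore at most $K$ such blocks. At most $L\bar n$ slots are unscored, and $|p\cdot D-g|\le2b$. If $\ell\ge8b\bar n/\epsilon$, it follows that
$$\sum_{i=t}^{t+\lambda-1}(p\cdot D(i)-g)\ge-\frac{\epsilon L\ell}4-2bK\ell-2bL\bar n\ge-\frac34\epsilon\lambda .$$
By Kolmogorov's inequality, the sum of $p\cdot(A(i)-a)$ over the round exceeds $\epsilon L\ell/4$ with probability at most $16b^2\bar n/(\epsilon^2L\ell)$. This is below $\epsilon/2$ for large $\ell$. Combining the two estimates gives (5). ∎

**Lemma 4.** SCP has a reliable level in each of the following cases:

- (i) Property 1 holds and $a\in\Lambda_0$;
- (ii) Assumption 1 holds and $a\in\Lambda_1$;
- (iii) Assumptions 1 and 2 hold and $a\in\Lambda^*$.

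In case (i), basic SCP also has one.

*Proof.* In each case we choose a horizon $T$, then $\epsilon$, and then $L,\ell,M$ from Lemma 3. We specify $\mathcal W$ and take a level $j>T$ that carries the plan $(L,\ell,\mathcal W)$. Finally we take $r$ large.

Let $t_0,t_1,\dots$ be the round boundaries of the episode, and $\lambda_k=t_{k+1}-t_k$. Every round starts at norm greater than $r/2\ge M$. Call a round *bad* if it is performed and violates (5).

The rounds that start before $t_0+Tr$ are among the first $m=\lceil Tr/(L\ell)\rceil$. By the Azuma–Hoeffding inequality, at most $2\epsilon m$ of these are bad, except with probability $e^{-2\epsilon^2m}$. Outside this exceptional event, for large $r$,
$$\sum_{k\text{ bad},\ t_k<t_0+Tr}\lambda_k\le3\epsilon\bar nTr .\tag{6}$$
It suffices to show that an episode satisfying (6) cannot fail. Suppose that it does. Then it runs beyond $t_0+Tr$, and $\|X(t_k)\|>r/2$ at all of its round boundaries.

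If $U_i(t)>0$ during round $k$, then $X_i(t_k)\le b(1+\bar nL\ell)$. Hence
$$X(t_k)\cdot\sum_{t_k\le t<t_{k+1}}U(t)\le C',\tag{7}$$
where $C'$ does not depend on $r$.

*Cases (i) and (ii).* By continuity, $\gamma=\min_{x\in\Sigma}(g(x,x)-x\cdot a)$ lies in $(0,b]$. Take
$$T=2/\gamma,\qquad \epsilon=\min\{\gamma/4,\ 1/(12b\bar nT)\},\qquad \mathcal W=\{0\}.$$
Then (1) gives $p=X(t_k)/r$. Combine (5) and (7) with the inequality $\|x+e\|\le\|x\|+\hat x\cdot e+\|e\|^2/(2\|x\|)$. A round that is not bad changes the norm by at most $-\frac34\gamma\lambda_k+O(1/r)\le-\gamma\lambda_k/2$. A bad round changes it by at most $b\lambda_k\le-\gamma\lambda_k/2+2b\lambda_k$.

At the first round boundary at or after $t_0+Tr$, the norm is therefore at most
$$r-\gamma Tr/2+6b\epsilon\bar nTr\le r/2 ,$$
a contradiction.

*Case (iii).* Take $T$ from the definition of $\Lambda^*$. We fix $\epsilon<1$ below. Choose a finite $\epsilon$-net of $\Sigma$. For each point of the net, choose a draining path $y$ of duration $T'\le T$, and a rational polygonal path $w$ within $\epsilon$ of $y$ on $[0,T']$. These paths $w$ form $\mathcal W$.

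Let $w$ be the path selected by the episode, and $y$ the corresponding draining path. Put
$$\tau_k=\frac{t_k-t_0}r,\qquad \delta_k=\frac{\lambda_k}r,\qquad x_k=\frac{X(t_k)}r,\qquad z_k=x_k-y(\tau_k).$$
Since $\|w(0)-x_0\|\le2\epsilon$, we have $\|z_0\|\le3\epsilon$.

Almost everywhere, $\dot y_i=a_i-d_i$ where $y_i>0$, and $\dot y_i=0$ where $y_i=0$. So in (2) we have $\|\dot y\|\le b$ and $\|u\|\le2b$. In particular, $\|z_k\|\le3+2bT$ while $\tau_k\le T'$.

Consider a round with $\tau_{k+1}\le T'$. Below, $C$ denotes constants that do not depend on $\epsilon$, on the plan or on $r$, and $\mathbf 1_k$ indicates that round $k$ is bad.

The vector (1) is within $\epsilon$ of $z_k$. Also $z_k\cdot U\le x_k\cdot U$, because $y\ge0$. For large $r$, (5) and (7) therefore give
$$z_k\cdot(x_{k+1}-x_k)\le\delta_k\big(z_k\cdot a-h(x_k,z_k)+C\epsilon+C\mathbf 1_k\big).\tag{8}$$

Next consider the draining path at a time $\tau\in(\tau_k,\tau_{k+1})$ where (2) holds. Since $\|x_k\|>1/2$,
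$$\|\hat x_k-\hat y(\tau)\|\le\frac{2\|x_k-y(\tau)\|}{\|x_k\|}\le4(\|z_k\|+b\delta_k).$$
With $\kappa=4B\kappa_0$, Assumption 2 and (4) give
$$z_k\cdot d\le h(y(\tau),z_k)\le h(x_k,z_k)+\kappa\|z_k\|(\|z_k\|+b\delta_k).$$
Since $u\cdot y(\tau)=0$ and $x_k\cdot u\geq0$,
$$z_k\cdot u=x_k\cdot u+(y(\tau)-y(\tau_k))\cdot u\ge-2b^2\delta_k .$$
Integrate (2), with $r$ so large that $\delta_k\le\epsilon$. This yields
$$z_k\cdot\big(y(\tau_{k+1})-y(\tau_k)\big)\ge\delta_k\big(z_k\cdot a-h(x_k,z_k)-\kappa\|z_k\|^2-C\epsilon\big).\tag{9}$$

Subtracting (9) from (8), and using $\|z_{k+1}-z_k\|\le2b\delta_k$, we obtain
$$\|z_{k+1}\|^2\le(1+2\kappa\delta_k)\|z_k\|^2+C\delta_k(\epsilon+\mathbf 1_k).$$
By iteration and (6), whenever $\tau_k\le T'$,
$$\|z_k\|^2\le e^{2\kappa T}\big(9\epsilon^2+CT(1+3\bar n)\epsilon\big).$$
Fix $\epsilon$ so that the right side is at most $1/16$. At the last $k$ with $\tau_k\le T'$, we have $\|y(\tau_k)\|\le b\bar nL\ell/r\le1/4$ for large $r$. Hence $\|x_k\|\le1/2$, a contradiction. ∎

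**Lemma 5.** If SCP or basic SCP has a reliable level, then the network is linearly stable under that policy, and $\sup_tE\|X(t)\|^k<\infty$ for every $k\geq1$.

*Proof.* Constants $C$ may change from line to line.

*Deterministic bounds.* Consider a sweep that starts at norm $R\ge2$. Each of its episodes starts at some norm $r>R/2\ge1$. At level $j$, such an episode lasts at most $jr+\bar nj\le2\bar njr$ slots.

Each success at least halves the norm. So if level $j$ is entered at norm $r$, it lasts at most $4\bar njr$ slots, and the norm stays below $(1+4b\bar nj)r$. Put
$$G_j=\prod_{i=1}^j(1+4b\bar ni).$$
By induction, the total duration of levels $1,\dots,j$ and the norm during them are both at most $G_jR$. Now $\ln G_{J(R)}=o(\ln R)$. Hence the duration and the final norm of any sweep are at most $C(1+R)^2$. This also holds when $R<2$.

When $R\ge2$, every round of the sweep starts at norm above $R/2$ and lasts at most $\bar nJ(R)$ slots. So $\|X(t)\|\ge R/2-b\bar nJ(R)$ during the sweep. For all $R$, it follows that
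$$R\le C(1+\|X(t)\|)\quad\text{at every time $t$ of the sweep.}\tag{10}$$

*Contraction.* Let $j^*$ be reliable, and let $R$ be so large that $J(R)\ge j^*$ and $R/2\ge r_0$. The sweep contains at most $2+\log_2G_{j^*}$ episodes of level $j^*$. With conditional probability at least $1-Ce^{-cR/2}$, none of them fails. In that case the sweep ends within $G_{j^*}R$ slots, at a norm $R'\le R/2$.

On the complementary event, use the deterministic bounds. For each $k\ge1$ we obtain $M_k\ge2$ such that, whenever $R>M_k$ and conditionally on the past,
$$E[(R')^k]\le\tfrac34R^k,\qquad E[\text{duration of the sweep}]\le CR .\tag{11}$$
From any sweep start, let $R_0,R_1,\dots$ be the norms at successive sweep starts. Let $\nu_k$ be the first $i$ with $R_i\le M_k$. By (11),
$$E\big[R_i^k\,\mathbf 1_{\{i<\nu_k\}}\big]\le(3/4)^iR_0^k .\tag{12}$$

*Stability.* Let $\mathcal C$ be the ball of radius $M_1$. By (11) and (12), the mean time to reach $\mathcal C$ from a sweep start is at most $4CR_0$. Time 0 is a sweep start, so the linear bound holds.

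At any other time $t$, (10) shows that the remaining duration and the final norm of the current sweep are at most $C(1+\|X(t)\|)^2$. Hence $E[\sigma_t\mid\mathcal H_t]\le C(1+\|X(t)\|)^2$.

*Moments.* Fix $k\ge3$. Call a time *low* if it is 0, or if a sweep starts then at norm at most $M_{2k}$. For $i<\nu_{2k}$, the $i$th sweep lasts at most $CR_i^2$ slots. By Minkowski's inequality and (12), the total duration of these sweeps has $L^k$ norm at most
$$C\sum_{i\ge0}(3/4)^{i/k}R_0^2\le CR_0^2 .$$
The sweep that begins at a low time has bounded duration and bounded final norm. So the gap from one low time to the next has conditional $k$th moment at most a constant, which may depend on $X(0)$.

Let $\iota_t$ be the time elapsed at $t$ since the last low time. If $\iota_t=i\ge1$, then $t-i$ is low and the following gap exceeds $i$. Markov's inequality gives $\Pr(\iota_t=i)\le Ci^{-k}$, uniformly in $t$. Finally,
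$$\|X(t)\|\le\max\{M_{2k},\|X(0)\|\}+b\,\iota_t ,$$
so $\sup_tE\|X(t)\|^{k-2}<\infty$. Since $k$ was arbitrary, the proof is complete. ∎
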